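\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Long Memory From Logarithmically Many Neurons\\ in Reservoir Computing With Stochastic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

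\begin{abstract}
The state dimension that a reservoir computer needs in order to approximate a linear filter in the $L^p$ sense is studied for scalar stochastic inputs. The universality proofs of Gonon and Ortega spend at least one state variable per time lag. It is shown that echo state networks can avoid this cost. For any stationary, ergodic, aperiodic input with a finite moment of order larger than $p$, a network with $O(\log(d/\eps))$ tanh or saturated linear neurons approximates within $\eps$ any filter with $d$ nonzero bounded coefficients, however long the lags are. The network has the echo state property for every deterministic input. For Gaussian white noise, $p=2$, and the class of filters whose $\ell^2$ tails beyond lag $K$ are at most $(K+1)^{-\alpha}$, the optimal dimension is shown to be of order $\log(1/\eps)$ for echo state networks with a piecewise affine sigmoid, and of order $\eps^{-1/\alpha}$ for linear reservoirs with arbitrary readouts and for trigonometric state-affine systems. For tanh networks its order lies between $(\log(1/\eps))^{1/4}$ and $\log(1/\eps)$. In all statements the weights are real numbers of unrestricted size and precision that may depend on the target and on the law of the input.
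\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{wo} families of approximants that are both universal may need very different resources to reach a given accuracy. In reservoir computing the basic resource is the dimension $N$ of the state of the system
\begin{equation}\label{eq:RC}
\left\{\begin{aligned}
\bx_t&=F(\bx_{t-1},z_t),\\
y_t&=h(\bx_t),
\end{aligned}\right.
\end{equation}
where $F\colon\R^N\times\R\to\R^N$ is the reservoir map and $h\colon\R^N\to\R$ is the readout.

Gonon and Ortega \cite{GO} proved that three families of such systems are universal in the $L^p$ sense for stochastic inputs: linear reservoirs with nonlinear readouts, trigonometric state-affine systems, and echo state networks. Their three proofs share a device. The target is reduced to a function of finitely many lags, and information is passed along a nilpotent chain with one stage per lag. Even the pure delay $y_t=z_{t-K}$ then takes more than $K$ state variables. This paper asks how far that number can be reduced.

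Later work suggests that little can be gained. The quantitative constructions in \cite{GGO,HGB} also store the past lag by lag. The memory capacity of a reservoir with independent inputs is at most $N$ \cite{Jaeger,Dambre}. Fran\c{c}ois, Orvieto, and Bach \cite{FOB} showed that a diagonal linear recurrence with a linear readout reproduces the delay of white noise with mean square error at least $1-N/(K+1)$. The difficulty of approximating slowly decaying filters is known as the curse of memory \cite{LHEL}. Wang, Li, and Li \cite{WLL} extended it to continuous-time tanh and saturated linear networks, for a uniform error criterion and approximations that are stable under perturbations of the weights. Special filters are cheaper: for power-law kernels the optimal dimension of a linear system is of order $\log^2(1/\eps)$ \cite{Song}. That rate uses the Laplace representation of the kernel and does not follow from its decay.

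Our main result is that \emph{under an $L^p$ criterion the size of an echo state network need not depend on the length of the lags at all, and grows at most logarithmically with their number}. This is proved in Theorem~\ref{thm:upper} for linear targets and stationary, ergodic, aperiodic scalar inputs with a moment of order larger than $p$. Corollary~\ref{cor:nn} extends it to the nonlinear approximants used in \cite{GO}. The $L^p$ criterion is essential, since under a uniform criterion no continuous reservoir with $N\le K$ approximates the delay better than the zero filter does (Remark~\ref{rem:uniform}).

We complement this construction with lower bounds for Gaussian white noise. The other two families in \cite{GO} need a dimension proportional to the lag (Proposition~\ref{prop:linear}). Echo state networks with piecewise affine activations need order $\log(1/\eps)$ neurons for long delays, whatever their weights, and tanh networks need at least order $(\log(1/\eps))^{1/4}$ (Theorem~\ref{thm:lower}). As a consequence, \emph{on classes of filters with polynomially decaying memory, echo state networks can be exponentially smaller than the members of the other two families}, and for piecewise affine sigmoids their optimal size is determined up to a constant factor (Theorem~\ref{thm:rates}).

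Several ingredients are classical. Storing symbols in the digits of a neuron is the method of Siegelmann and Sontag \cite{SS}. Digit extraction, and the simulation of linear and threshold gates by sigmoids over a finite time, appear in work on the Vapnik--Chervonenkis dimension \cite{KS,BMM}. Packing a convolution into one multiplication is Kronecker substitution \cite{vzGG}, and synchronizing a stationary code by rare events is the marker method of ergodic theory \cite{KSm}. Two difficulties remain. A long convolution has to be produced at every time step with no latency. Moreover, digit extraction is an expanding operation, whereas the network has to run for an infinite time, with inexact gates, and forget its initial state for every input. We resolve the first difficulty with a ring of circulating registers. We resolve the second with a controller of eight neurons that erases the registers rarely for the random input, but within a bounded time for every input (Proposition~\ref{prop:stab}).

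\section{Preliminaries}

\subsection{Notation}
Throughout, $\N=\{0,1,\ldots\}$, $|\cdot|$ is the Euclidean norm, $\{u\}$ is the fractional part of $u$, and $\theta$ is the indicator function of $(0,\infty)$. A sequence $\ba=(a_j)_{j\in\N}$ defines the linear functional
\[
H_\ba(\bz):=\sum_{j\ge0}a_jz_{-j}.
\]
When $\ba\in\ell^2$ and the input is white noise, the sum is understood in $L^2$.

\subsection{Reservoir systems}
As in \cite{GO}, the system \eqref{eq:RC} has the \emph{echo state property} if its first equation has exactly one solution in $(\R^N)^\Z$ for each $\bz\in\R^\Z$, bounded or not. The solution is then a causal and time-invariant function of $\bz$ \cite[Proposition~2.1]{GrO}. We always take $F$ continuous and $h$ Borel. The solution map has a closed graph and is therefore Borel. We write $H^{\rm RC}(\bz):=y_0$. The three families are the following.
\begin{itemize}
\item \emph{Linear reservoirs}: $F(\bx,z)=A\bx+\mathbf cz$, with any Borel readout.
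\item \emph{Trigonometric state-affine systems}: $F(\bx,z)=P(z)\bx+Q(z)$, with a linear readout. The entries of $P$ and $Q$ are finite linear combinations of functions $\cos(uz)$ and $\sin(uz)$, $u\in\R$.
\item \emph{Echo state networks}: $F(\bx,z)=\sigma(A\bx+\mathbf cz+\boldsymbol\zeta)$, with a linear readout. The activation $\sigma$ acts componentwise and the coordinates of $\bx$ are called neurons.
\end{itemize}
We call $\sigma$ a \emph{sigmoid} if it is bounded, nondecreasing, non-constant, and Lipschitz, and its Lipschitz constant on $[\rho,\infty)$ tends to zero as $\rho\to\infty$. Examples are $\tanh$, the logistic function, and the saturated linear function $\max\{-1,\min\{u,1\}\}$.

\subsection{Stochastic inputs}
The input is a real stationary process $\bZ=(Z_t)_{t\in\Z}$, and $\mathbf X_t$ and $Y_t$ are the resulting states and outputs. By stationarity the $L^p$ error is the same at all times, so the functional norm and the filter norm of \cite{GO} coincide. The process is \emph{aperiodic} if almost surely its path is not a periodic sequence. \emph{Gaussian white noise} is a sequence of independent standard normal variables.

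\subsection{Threshold circuits}
A \emph{circuit} with $G$ gates is a recursion
\begin{equation}\label{eq:circuit}
\bv_t=\Gamma\big(\Psi(\bv_{t-1},z_{t-1})\big),\qquad \bv_t\in\R^G,
\end{equation}
where $\Psi$ is affine and $\Gamma$ applies to each coordinate either the identity (a linear gate) or $\theta$ (a threshold gate). No stability is assumed. The \emph{run started at $\tau$} is obtained by setting $\bv_\tau=0$ and applying \eqref{eq:circuit} for $t>\tau$. A run is \emph{regular} if no threshold gate ever receives the argument zero.

\section{State Dimension for $L^p$ Approximation}

We begin with the two families in which the chain of \cite{GO} cannot be substantially shortened. We then construct small echo state networks, bound their size from below, and compare the three families on long-memory linear processes.

\subsection{Linear reservoirs and trigonometric state-affine systems}

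The following statement extends the bound in \cite{FOB}. Its proof is a variant of the capacity argument in \cite{Jaeger,Dambre}.

\begin{proposition}\label{prop:linear}
Let $\bZ$ be Gaussian white noise and $K\in\N$. Any linear reservoir or trigonometric state-affine system of dimension $N$ with the echo state property satisfies
\[
\|Z_{-K}-H^{\rm RC}(\bZ)\|_2^2\ge1-\frac{N}{K+1}.
\]
\end{proposition}

\begin{proof}
Let $\eps$ be the error, which we may assume finite, and let $m=K+1$. For a linear reservoir, the map $\Phi\colon\R^m\to\R^N$ in Lemma~\ref{lem:bottleneck} of the appendix is affine. The projection of $\bxi$ onto the kernel of its linear part is a standard Gaussian vector of dimension at least $m-N$ that is independent of $\Phi(\bxi)$. Hence $m\eps^2\ge m-N$.

For a state-affine system and $0\le t\le K$, the output $Y_t$ is an affine function of $\mathbf X_0$ whose coefficients are bounded functions of $Z_1,\ldots,Z_t$. By independence, $\bar Y_t:=\E[Y_t\mid Z_s,\,s\le0]$ is an affine function of $\mathbf X_0$ with deterministic coefficients. All the $\bar Y_t$ thus lie in a subspace of $L^2$ spanned by the constants and at most $N$ other variables. The variables $Z_{t-K}$ are orthonormal and centered, and $\|Z_{t-K}-\bar Y_t\|_2\le\eps$. By Bessel's inequality their squared distances to that subspace add up to at least $m-N$.
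\end{proof}

\begin{remark}\label{rem:uniform}
Under a uniform criterion the obstruction applies to every continuous $F$ with the echo state property, by a standard argument on nonlinear widths \cite{DHM}. Let $N\le K$, let $(z_{-K},\ldots,z_0)$ range over the boundary of $[-1,1]^{K+1}$, and set all other inputs to zero. By the Borsuk--Ulam theorem two antipodal points yield the same state $\bx_0$, and hence the same outputs $y_0,\ldots,y_K$. These points differ by $2$ in some coordinate. The uniform error for the delay on inputs bounded by one is therefore at least one.
\end{remark}

\subsection{Echo state networks of logarithmic size}

We first show that a circuit with finite memory, however unstable, can be turned into a network with the echo state property by adding eight neurons.

\begin{proposition}\label{prop:stab}
Let $\sigma$ be a sigmoid and let $\bZ$ be stationary, ergodic, and aperiodic. Consider a circuit with $G$ gates whose runs with input $\bZ$ are almost surely regular. Suppose that there are $T\in\N$ and measurable functionals $f_1,\ldots,f_k$ such that, almost surely, in every run started at a time $\tau\le-T$, $k$ designated threshold gates take the values $f_1(\bZ),\ldots,f_k(\bZ)$ at time $0$.

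Then for any $\eps>0$ there are an echo state network with $G+8$ neurons that has the echo state property, and affine functions $h_1,\ldots,h_k$ of its state, such that $h_i(\mathbf X_0)\in[0,1]$ and
\[
\E\Big[\max_i|h_i(\mathbf X_0)-f_i(\bZ)|\Big]<\eps.
\]
\end{proposition}

\begin{proof}
\textit{Step 1: Soft gates.} Since $\sigma$ is Lipschitz, nondecreasing, and non-constant, it has a positive derivative at some point $u_0$. Replacing $\sigma(u)$ by $(\sigma(u_0+u)-\sigma(u_0))/\sigma'(u_0)$ amounts to an affine change of the state and of the weights. We may therefore assume that $\sigma(0)=0$ and $\sigma'(0)=1$. Let $\Lambda\ge1$ be the Lipschitz constant of $\sigma$ and let $\sigma_-<0<\sigma_+$ be its limits at $\mp\infty$. For $\delta>0$ put
\[
\varphi_\delta(u,\rho):=\frac{\sigma(\rho+\delta u)-\sigma(\rho)}{\delta},\qquad
\theta_\delta(u,\rho):=\frac{\sigma_+-\sigma(\rho-u/\delta)}{\sigma_+-\sigma_-}.
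\]
We omit the second argument when it is zero. The definition of a sigmoid gives three properties.
\begin{itemize}
\item[(a)] Both functions are nondecreasing in $u$. The function $\varphi_\delta(\cdot)$ is $\Lambda$-Lipschitz and vanishes at zero. Moreover, $0\le\theta_\delta\le1$, and $\theta_\delta(u)\ge c_0:=\sigma_+/(\sigma_+-\sigma_-)>0$ for $u\ge0$.
\item[(b)] As $\delta\to0$, $\varphi_\delta(u)\to u$ locally uniformly on $\R$, and $\theta_\delta(u)\to\theta(u)$ locally uniformly on $\R\setminus\{0\}$.
\item[(c)] For fixed $\delta$, both functions are bounded, and Lipschitz in $u$ uniformly in $\rho$. On any bounded interval of values of $u$, their supremum norms and their Lipschitz constants tend to zero as $\rho\to\infty$.
\end{itemize}
Thus a large value of $\rho$ erases a gate. Denote by $\Gamma_\delta(\cdot,\rho)$ the map obtained from $\Gamma$ by replacing the identity with $\varphi_\delta(\cdot,\rho)$ and $\theta$ with $\theta_\delta(\cdot,\rho)$.

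\textit{Step 2: The network.} Set $\lambda:=1/(2\Lambda)$. Lemma~\ref{lem:marker} provides $\mu\in[0,\lambda]$, the process $\bar s_t=\sum_{j\ge0}\mu^jZ_{t-j}$, and an interval $I=(u_1,u_2)$ whose endpoints are not atoms of $\bar s_0$, such that
\[
0<\P(\bar s_0\in I)<\frac{\eps}{4(T+2)}.
\]
Call $t$ a marker if $\bar s_{t-1}\in I$. By ergodicity there is almost surely a last marker $\tau\le0$. We may hence fix $L$ so large that the event
\[
E:=\{-L\le\tau\le-T-2\}
\]
has probability larger than $1-\eps/2$. Put $\eta:=\lambda^L/(4\Lambda)$. For parameters $\delta,\delta',B>0$ consider the equations
\begin{equation}\label{eq:network}
\left\{\begin{aligned}
\tilde z_t&=\varphi_\delta(z_t),\\
s_t&=\varphi_\delta(\mu s_{t-1}+z_t),\\
m_t&=\theta_\delta(s_{t-1}-u_1)-\theta_\delta(s_{t-1}-u_2),\\
\kappa_t&=\varphi_\delta(\lambda\kappa_{t-1}+m_{t-1}),\\
r_t&=\theta_{\delta'}(m_{t-1}-\eta)+\theta_{\delta'}(4\Lambda\eta-\kappa_{t-1}),\\
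\bv_t&=\Gamma_\delta\big(\Psi(\bv_{t-1},\tilde z_{t-1}),\,Br_{t-1}\big).
\end{aligned}\right.
\end{equation}
Here $m_t$ detects markers, $\kappa_t$ is a timer, and $r_t$ orders an erasure when a marker is seen or the timer expires.

The six lines involve $1$, $1$, $2$, $1$, $2$, and $G+1$ evaluations of $\sigma$, because the linear gates share the term $\sigma(Br_{t-1})$. Take these $G+8$ values as the neurons. Each left-hand side is an affine function of the neurons at time $t$. The argument of each neuron is an affine function of $z_t$ and of the left-hand sides at time $t-1$. Hence \eqref{eq:network} defines an echo state network, and the solutions of its state equation correspond bijectively to those of \eqref{eq:network}. Let the $h_i$ be the designated coordinates of $\bv_t$. They lie in $[0,1]$ by (a).

\textit{Step 3: The echo state property.} We claim that for each $\delta$ there is $B_0(\delta)$ such that the property holds for all $B\ge B_0(\delta)$ and all $\delta'$. Fix any $\bz\in\R^\Z$. The updates of $s_t$ and $\kappa_t$ are uniformly bounded contractions with constant $1/2$, so the first five lines have a unique solution. By (a) we have $0\le m_t\le1$, $r_t\ge0$, and
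\[
0\le\kappa_t\le\Lambda\sum_{j\ge0}2^{-j}m_{t-1-j}.
\]
Choose $L'$ with $2^{-L'}\le\eta$. If $m_{t-j}\le\eta$ for all $j=1,\ldots,L'$, then $\kappa_t\le4\Lambda\eta$ and so $r_{t+1}\ge c_0$. If instead $m_{t-j}>\eta$ for one such $j$, then $r_{t-j+1}\ge c_0$. Therefore, whatever the input,
\begin{equation}\label{eq:window}
\text{any $L'+1$ consecutive times contain a time $t$ with $r_t\ge c_0$.}
\end{equation}
By (c), the update of $\bv_t$ takes values in a compact cube $V$ that depends only on $\delta$. Since $\tilde z_t$ is bounded, the arguments $\Psi(\bv,\tilde z_t)$ with $\bv\in V$ stay in a fixed bounded set. On $V$ every update thus has a Lipschitz constant at most $C_\delta\ge1$, which does not depend on $B$, $\delta'$, or $\bz$. When $r_{t-1}\ge c_0$, the constant is at most some $\omega_\delta(B)$ that tends to zero as $B\to\infty$. Choose $B_0(\delta)$ so that $C_\delta^{L'}\omega_\delta(B)\le1/2$ for $B\ge B_0(\delta)$. By \eqref{eq:window}, any $L'+1$ consecutive updates then compose to a contraction of $V$ with constant $1/2$. For each $t$, the images of $V$ under the updates from time $t-n$ to time $t$ are nested compact sets whose diameters tend to zero as $n\to\infty$. Their intersections define the unique solution.

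\textit{Step 4: Accuracy.} We let first $\delta'\to0$, then $B\to\infty$, and finally $\delta\to0$, each along a sequence. The variables $s_t$, $m_t$, and $\kappa_t$ depend only on $\delta$.

Almost surely $s_t\to\bar s_t$ as $\delta\to0$. For $\mu=0$ this is (b). For $\mu>0$ the input is bounded, by Lemma~\ref{lem:marker}, and (a) gives $|s_t|\le2\Lambda\|Z_0\|_\infty$. Then (b) yields $|s_t-\bar s_t|\le\mu|s_{t-1}-\bar s_{t-1}|+o(1)$ uniformly in $t$, and the convergence follows.

Fix an outcome in $E$ outside a null set. As $\delta\to0$ we have $m_\tau\to1$ and $m_t\to0$ for $\tau<t\le0$. The inequalities $\kappa_{\tau+1}\ge\varphi_\delta(m_\tau)$ and $\kappa_t\ge\varphi_\delta(\lambda\kappa_{t-1})$ imply
\[
\liminf_{\delta\to0}\kappa_t\ge\lambda^{t-1-\tau}>\lambda^L=4\Lambda\eta,\qquad\tau<t\le0.
\]
Consequently, for all sufficiently small $\delta$, we have $r_{\tau+1}\ge c_0$ for every $\delta'$, while $r_t\to0$ as $\delta'\to0$ for $\tau+2\le t\le0$. By (c), the first fact shows that $\bv_{\tau+2}\to0$ as $B\to\infty$, uniformly in $\delta'$. Define $\bv^\delta_{\tau+2}:=0$ and $\bv_t^\delta:=\Gamma_\delta(\Psi(\bv^\delta_{t-1},\tilde z_{t-1}),0)$ for $t>\tau+2$. The second fact and the continuity of finitely many updates give
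\[
\limsup_{B\to\infty}\ \limsup_{\delta'\to0}\,|\bv_0-\bv_0^\delta|=0.
\]
By (b), regularity, and induction on $t$, the vector $\bv_0^\delta$ converges as $\delta\to0$ to the value at time $0$ of the run started at $\tau+2\le-T$. Hence $D:=\max_i|h_i(\mathbf X_0)-f_i(\bZ)|$ satisfies
\[
\limsup_{\delta\to0}\ \limsup_{B\to\infty}\ \limsup_{\delta'\to0}D=0\quad\text{almost surely on }E.
\]
Since $D\le1$, three applications of the reverse Fatou lemma provide $\delta$, $B\ge B_0(\delta)$, and $\delta'$ with $\E[D\mathbf 1_E]<\eps/2$. Together with $\P(E^c)<\eps/2$ this proves the statement.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $1\le p<p'<\infty$. There is a constant $C$, depending only on $p$ and $p'$, with the following property. Let $\sigma$ be a sigmoid, let $\bZ$ be stationary, ergodic, and aperiodic with $Z_0\in L^{p'}$, and let $\ba$ have $d\ge1$ nonzero entries, in arbitrary positions. For any $\eps\in(0,1)$ there is an echo state network with
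\[
N\le C\log(2d/\eps)
\]
neurons that has the echo state property and satisfies
\[
\|H_\ba(\bZ)-H^{\rm RC}(\bZ)\|_p<\eps\,\|\ba\|_\infty\|Z_0\|_{p'}.
\]
\end{theorem}

\begin{proof}
By scaling we may assume that $\|\ba\|_\infty=\|Z_0\|_{p'}=1$. We first quantize the distant lags and then approximate the resulting functional by networks of a fixed size.

\textit{Step 1: Quantization.} Put $\Delta:=\eps/(4d)$ and $R:=\Delta^{-p/(p'-p)}>1$. Let $b$ be the least integer with $2^b\ge\max\{d,3R\}/\Delta$, so that $b=O(\log(2d/\eps))$. Choose $z_*\in[-R-1,-R]$ such that $z_*+\Delta\Z$ contains no atom of $Z_0$. This excludes only countably many values. Define
\begin{equation}\label{eq:quant}
q(z):=\min\big\{\max\{\lfloor(z-z_*)/\Delta\rfloor,0\},\,2^b-1\big\}
\end{equation}
and $\hat z:=z_*+\Delta q(z)$. On the interval $[z_*,z_*+2^b\Delta)$, which contains $[-R,R)$, we have $|z-\hat z|\le\Delta$. Outside it, $\hat z$ lies between $0$ and $z$. Hence
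\[
\|Z_0-\hat Z_0\|_p\le\Delta+\|Z_0\mathbf 1_{\{|Z_0|\ge R\}}\|_p\le\Delta+R^{-(p'-p)/p}=2\Delta.
\]
For $j\in\N$, round $a_{3b+1+j}/\Delta$ towards zero and call $n_j^+$ and $n_j^-$ the positive and negative parts of the resulting integer. Then $\sum_jn_j^\pm\le d/\Delta\le2^b$. With $c:=z_*\Delta\sum_j(n_j^+-n_j^-)$, set
\begin{equation}\label{eq:Htilde}
\tilde H(\bz):=c+\sum_{l=0}^{3b}a_lz_{-l}+\Delta^2\sum_{j\ge0}(n_j^+-n_j^-)\,q(z_{-3b-1-j}).
\end{equation}
Each nonzero coefficient at a lag larger than $3b$ contributes an error of at most $\Delta$ from its own rounding and $2\Delta$ from the rounding of the input. Thus
\begin{equation}\label{eq:quanterror}
\|H_\ba(\bZ)-\tilde H(\bZ)\|_p\le3d\Delta=3\eps/4.
\end{equation}

\textit{Step 2: Realization.} We show that $\tilde H(\bZ)$ is an $L^p$ limit of outputs of networks with $14b+10$ neurons and the echo state property. We normalize $\sigma$ as in the previous proof. For $0\le l<2b$, let $f^{\pm,l}_t$ be the binary digit of weight $2^l$ of the integer
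\begin{equation}\label{eq:digits}
\sum_{j\ge0}n_j^\pm\,q(z_{t+l-3b-j})\in[0,2^{2b}).
\end{equation}
The last term in \eqref{eq:Htilde} equals $\Delta^2\sum_{l<2b}2^l(f^{+,l}_{-1-l}-f^{-,l}_{-1-l})$.

Lemma~\ref{lem:ring} gives a circuit with $11b$ gates that computes these digits and satisfies the hypotheses of Proposition~\ref{prop:stab}. We obtain a network with $11b+8$ neurons and the echo state property, and affine functions $\hat f^{\pm,l}_t\in[0,1]$ of its state at time $t$. By boundedness and stationarity, the errors $\|\hat f^{\pm,l}_t-f^{\pm,l}_t\|_p$ can be made as small as we wish. Fix such a network and append the $3b+1$ neurons
\begin{equation}\label{eq:output}
o^{(l)}_t=\varphi_{\delta''}\Big(o^{(l+1)}_{t-1}+a_lz_t+\Delta^22^l\big(\hat f^{+,l}_{t-1}-\hat f^{-,l}_{t-1}\big)\Big),\qquad l=0,\ldots,3b,
\end{equation}
where $o^{(3b+1)}:=0$ and $\hat f^{\pm,l}:=0$ for $l\ge2b$. They create no feedback, so the echo state property is preserved. By (b), as $\delta''\to0$,
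\[
o_0^{(0)}\to\sum_{l=0}^{3b}a_lZ_{-l}+\Delta^2\sum_{l<2b}2^l\big(\hat f^{+,l}_{-1-l}-\hat f^{-,l}_{-1-l}\big).
\]
By (a), $|o_0^{(0)}|$ is bounded by a multiple of $1+\sum_{l\le3b}|Z_{-l}|$ that does not depend on $\delta''$. The convergence hence holds in $L^p$, and $c+o^{(0)}_0$ is as close to $\tilde H(\bZ)$ as we wish. This readout is affine, also after the normalization of $\sigma$ is undone. One further neuron with a constant nonzero value makes it linear. The total is $14b+10$ neurons, and the theorem follows from \eqref{eq:quanterror}.
\end{proof}

\begin{remark}
If $\bZ$ takes values in $\{0,1\}$, no quantization is needed. Step~2 with $b=1$, $\Delta=1$, $z_*=-1/2$, and $c=0$ shows that $24$ neurons approximate every delay with every accuracy.
\end{remark}

The proof of universality for echo state networks in \cite{GO} approximates the target by a feedforward network with $k$ hidden units acting on $d$ lags, and then adds a block of neurons for each past lag. For fixed $k$, the dependence on $d$ can be made logarithmic.

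\begin{corollary}\label{cor:nn}
In the setting of Theorem~\ref{thm:upper}, let $H(\bz)=\sum_{i=1}^kw_i\,\sigma(H_{\ba_i}(\bz)+\zeta_i)$, where each $\ba_i$ has at most $d$ nonzero entries. There is an echo state network with at most $Ck\log(2d/\eps)$ neurons that has the echo state property and satisfies
\[
\|H(\bZ)-H^{\rm RC}(\bZ)\|_p\le\eps\operatorname{Lip}(\sigma)\|Z_0\|_{p'}\sum_{i=1}^k|w_i|\,\|\ba_i\|_\infty.
\]
\end{corollary}

\begin{proof}
The argument of $\varphi_{\delta''}$ in \eqref{eq:output} for $l=0$ is an affine function of $(\bx_{t-1},z_t)$ that does not involve $o^{(0)}$, and it has the same $L^p$ limit as $o_t^{(0)}$. After rescaling and adding a constant, it approximates $H_{\ba_i}$ as in the theorem. Replace $o^{(0)}$ by the neuron that applies $\sigma$ to this quantity plus $\zeta_i$. Run the $k$ networks side by side and read out these neurons with the weights $w_i$.
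\end{proof}

\begin{remark}
The saving is in dimension and not in information. A machine with $2^n$ states that delays Gaussian white noise by $K$ steps with error $\eps$ encodes $K+1$ samples in $n$ bits, as in Lemma~\ref{lem:bottleneck}. The rate distortion theorem \cite{CT} then gives $n\ge(K+1)\log_2(1/\eps)$. Our networks hold this information in the digits of a few neurons. We claim no robustness to noise and no learning algorithm, so there is no conflict with \cite{WLL}. Nor is there one with \cite{Jaeger,Dambre}, which limit how many lags can be read out at once and not how distant they are.
\end{remark}

\subsection{Lower bounds for echo state networks}

Since one neuron can hold arbitrarily many digits, a lower bound has to limit the rate at which digits are written. For $\tanh$ we use the following case of Khovanskii's theorem \cite{Kh,GV}, which was applied to sigmoidal networks in \cite{KM}.

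\emph{Let $f_1,\ldots,f_n$ be analytic functions on $\R$ such that each $f_j'$ is a polynomial of degree at most $d_1\ge1$ in $f_1,\ldots,f_j$. Then a polynomial of degree at most $d_2\ge1$ in $f_1,\ldots,f_n$ has at most}
\begin{equation}\label{eq:Kh}
2^{n(n-1)/2}\,d_2\,(d_1+d_2)^n
\end{equation}
\emph{simple real zeros.}

\begin{theorem}\label{thm:lower}
Let $\bZ$ be Gaussian white noise. Consider an echo state network with $N\ge1$ neurons, arbitrary real weights, and the echo state property, and put $\eps:=\|Z_{-K}-H^{\rm RC}(\bZ)\|_2$.
\begin{itemize}
\item[(i)] If $\sigma$ is continuous and piecewise affine with $\nu$ pieces, and $K+1\ge2N$, then $\eps\ge\nu^{-2N}/7$.
\item[(ii)] If $\sigma=\tanh$ and $K\ge N$, then $\eps\ge2^{-C_0N^4}$, where $C_0$ is an absolute constant.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $\eps<\infty$.

(i) Apply Lemma~\ref{lem:bottleneck} with $m=2N$. By Markov's inequality, $|\bxi-g(\Phi(\bxi))|\le2\eps\sqrt N$ with probability at least $1/2$. Computing $\Phi$ takes $2N^2$ evaluations of $\sigma$. At every point, $\Phi$ therefore agrees with one of at most $\nu^{2N^2}$ affine maps $\Phi_i\colon\R^{2N}\to\R^N$.

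Fix $i$ and an $N$-dimensional subspace $V$ of the kernel of the linear part of $\Phi_i$. Conditionally on the projection of $\bxi$ onto $V^\perp$, the vector $g(\Phi_i(\bxi))$ is constant. The event $|\bxi-g(\Phi_i(\bxi))|\le2\eps\sqrt N$ then confines the projection of $\bxi$ onto $V$ to a fixed ball of that radius. The unit ball of $\R^N$ has volume at most $(2\pi e/N)^{N/2}$ and the Gaussian density is at most $(2\pi)^{-N/2}$, so this event has probability at most $(2\sqrt e\,\eps)^N$. Summing over $i$ gives $1/2\le\nu^{2N^2}(2\sqrt e\,\eps)^N$. The claim follows because $4\sqrt e<7$.

(ii) Apply Lemma~\ref{lem:bottleneck} with $m=N+1$. We integrate by parts, as in the van Trees inequality \cite{GL}, along directions in which $\Phi$ is constant.

\textit{Step 1: A projection of bounded variation.} Let $f_{t,l}(\bxi)$ be the value of neuron $l$ after the inputs $\xi_1,\ldots,\xi_t$. The $f_{0,l}$ are constant and
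\[
\partial_if_{t,l}=(1-f_{t,l}^2)\Big(\sum_{l'}A_{ll'}\,\partial_if_{t-1,l'}+c_l\mathbf 1_{\{i=t\}}\Big).
\]
By induction, $\partial_if_{t,l}$ is a polynomial of degree at most $2t$ in $f_{t,l}$ and the functions of earlier times. On any line parallel to a coordinate axis, the $f_{t,l}$ with $1\le t\le m$ thus satisfy the hypothesis of Khovanskii's theorem with $n=Nm$ and $d_1=2m$.

Let $J$ be the Jacobian matrix of $\Phi$ and let $k\le N$ be its maximal rank. Let $J_0$ consist of $k$ rows of $J$ that are linearly independent at some point. The analytic function $\gamma:=\det(J_0J_0^\top)$ is nonzero almost everywhere. Where $\gamma\ne0$, the matrix
\[
\Pi:=\mathrm{Id}-J_0^\top(J_0J_0^\top)^{-1}J_0
\]
is the orthogonal projection onto $\ker J$. For $k=0$ we set $\gamma=1$ and $\Pi=\mathrm{Id}$. In particular, $|\Pi_{ij}|\le1$, $\Pi_{jj}\ge0$, and $\operatorname{tr}\Pi\ge1$. Both $\gamma$ and $\gamma\Pi_{ij}$ are polynomials of degree at most $d_2:=4mN$ in the $f_{t,l}$. Let $D$ be the number \eqref{eq:Kh} for these values, so that $\log D=O(N^4)$.

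On almost every line parallel to the $i$th axis, $\gamma$ is not identically zero. On such a line $\Pi_{ij}$ is a bounded quotient of analytic functions and hence extends analytically to the whole line. If it is not constant, its critical points and the zeros of $\gamma$ form a countable set. For all but countably many $u$, every solution of $\Pi_{ij}=u$ on the line is then a simple zero of $\gamma\Pi_{ij}-u\gamma$, so there are at most $D$ solutions. Integrating this count over $u\in[-1,1]$ shows that the total variation of $\Pi_{ij}$ on the line is at most $2D$. Therefore
\begin{equation}\label{eq:BV}
\E|\partial_i\Pi_{ij}(\bxi)|\le2D/\sqrt{2\pi}\le D.
\end{equation}

\textit{Step 2: Integration by parts.} Put $e_j:=\xi_j-g_j(\Phi(\bxi))$ and $\psi_j:=\delta\tanh(e_j/\delta)$ for some $\delta>0$. By the description of $g$ in the lemma, $\psi_j$ is smooth with bounded first derivatives. Since $J\Pi=0$, we have almost everywhere
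\[
\sum_i\Pi_{ij}\,\partial_i\psi_j=\Pi_{jj}\big(1-\tanh^2(e_j/\delta)\big)\ge\Pi_{jj}-e_j^2/\delta^2.
\]
On the other hand, Gaussian integration by parts along the lines of Step~1 and \eqref{eq:BV} give
\[
\E[\Pi_{ij}\,\partial_i\psi_j]=\E\big[\psi_j(\xi_i\Pi_{ij}-\partial_i\Pi_{ij})\big]\le\delta(1+D)\le2D\delta.
\]
Summing over $i$ and $j$ yields $1-m\eps^2/\delta^2\le2m^2D\delta$. The choice $\delta=1/(4m^2D)$ gives $\eps\ge\delta/\sqrt{2m}\ge2^{-C_0N^4}$.
\end{proof}

\subsection{Approximation of long-memory linear processes}

For $\alpha>0$ consider the class
\[
\mathcal B_\alpha:=\Big\{\ba\ :\ \sum_{j\ge K}a_j^2\le(K+1)^{-2\alpha}\text{ for all }K\in\N\Big\}.
\]
No regularity of the coefficients is imposed. Up to scaling, the class contains every sequence with $|a_j|=O(j^{-\alpha-1/2})$. As $\alpha$ varies, this covers the moving average representations of the stationary causal ARFIMA models.

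\begin{theorem}\label{thm:rates}
Let $\bZ$ be Gaussian white noise. For a family of reservoir systems, let $N(\eps)$ be the least $N$ such that every $H_\ba(\bZ)$ with $\ba\in\mathcal B_\alpha$ is within $\eps$ in $L^2$ of the output of a member of the family that has the echo state property and dimension at most $N$. As $\eps\to0$, with constants that depend only on $\alpha$ and $\sigma$:
\begin{itemize}
\item[(i)] For linear reservoirs and for trigonometric state-affine systems, $N(\eps)\asymp\eps^{-1/\alpha}$.
\item[(ii)] For echo state networks with a piecewise affine sigmoid with finitely many pieces, $N(\eps)\asymp\log(1/\eps)$.
\item[(iii)] For echo state networks with $\sigma=\tanh$, $(\log(1/\eps))^{1/4}\lesssim N(\eps)\lesssim\log(1/\eps)$.
\end{itemize}
For the networks in (ii), the least number of neurons that approximates the single delay $Z_{-K}$ within $\eps\in(0,1/2]$ is of order $\min\{K+1,\log(1/\eps)\}$, uniformly in $K$ and $\eps$.
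\end{theorem}

\begin{proof}
Keeping the first $d=\lceil(2/\eps)^{1/\alpha}\rceil$ coefficients of $\ba\in\mathcal B_\alpha$ causes an error of at most $\eps/2$. A linear shift register of dimension $d$ realizes the truncated filter. Feeding it with $\sin(\delta z)/\delta$ in place of $z$ gives a trigonometric state-affine system whose output converges in $L^2$ to the same variable as $\delta\to0$. Since $\|\ba\|_\infty\le1$, Theorem~\ref{thm:upper} with $p=2$ and $p'=4$ gives the upper bounds in (ii) and (iii).

For the lower bounds, let $N=N(\eps)$ and $K=2N-1$. The sequence whose only nonzero entry is $a_K=(2N)^{-\alpha}$ belongs to $\mathcal B_\alpha$. After rescaling the readout, Proposition~\ref{prop:linear} and Theorem~\ref{thm:lower} show that $(2N)^\alpha\eps$ is at least $1/\sqrt2$, $\nu^{-2N}/7$, and $2^{-C_0N^4}$ in the three respective cases. These inequalities give the stated bounds.

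For the single delay, the lower bound is Theorem~\ref{thm:lower}(i). The upper bound follows from Theorem~\ref{thm:upper} and from a chain of $K+1$ gates $\varphi_\delta$ with $\delta\to0$, together with one constant neuron.
\end{proof}

\section{Conclusion}

The three families that are $L^p$-universal according to \cite{GO} differ widely in the dimension that they require. For Gaussian white noise and polynomially decaying linear filters, one state variable per relevant lag is optimal up to a constant for linear reservoirs and trigonometric state-affine systems. Echo state networks with real weights reach the same accuracy with $O(\log(1/\eps))$ neurons and keep the echo state property for all inputs. This order is optimal for piecewise affine sigmoids.

Two questions are left open. We do not know whether the exponent $1/4$ for $\tanh$ can be raised to one. We also do not know whether the term $\log d$ in Theorem~\ref{thm:upper} is needed at fixed accuracy, for instance when $\ba$ ranges over the unit ball of $\ell^2$ and the input is white noise.

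\appendix[Auxiliary Lemmas]

\begin{lemma}\label{lem:bottleneck}
Let $\bZ$ be Gaussian white noise. Suppose that \eqref{eq:RC} has the echo state property and that $\|Z_{-K}-H^{\rm RC}(\bZ)\|_2=\eps<\infty$. Let $1\le m\le K+1$ and let $\bxi$ be a standard Gaussian vector in $\R^m$. There are a state $\bx\in\R^N$ and a Borel map $g\colon\R^N\to\R^m$ such that
\[
\E|\bxi-g(\Phi(\bxi))|^2\le m\eps^2,
\]
where $\Phi(\bxi)$ is the state reached from $\bx$ after the inputs $\xi_1,\ldots,\xi_m$. Each $g_j$ is the composition of $h$ with finitely many maps $F(\cdot,z)$ with fixed values of $z$.
\end{lemma}

\begin{proof}
Set $\xi_j:=Z_{j-m}$. By stationarity, $\E\sum_{j=1}^m|\xi_j-Y_{K+j-m}|^2=m\eps^2$. By Fubini's theorem the inputs at all other times can be frozen so that the expectation over $\bxi$ is at most $m\eps^2$. By causality, $\bx:=\mathbf X_{-m}$ is then constant and $\mathbf X_0=\Phi(\bxi)$. Since $K+j-m\ge0$, each $Y_{K+j-m}$ is a function of $\mathbf X_0$ of the stated form.
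\end{proof}

\begin{lemma}\label{lem:marker}
Let $\bZ$ be stationary, ergodic, and aperiodic, and let $\lambda\in(0,1)$. There is $\mu\in[0,\lambda]$, with $\mu=0$ unless $Z_0$ takes finitely many values, such that $\bar s_0=\sum_{j\ge0}\mu^jZ_{-j}$ has the following property. For any $\eps>0$ there is a bounded open interval $I$ whose endpoints are not atoms of $\bar s_0$ and which satisfies $0<\P(\bar s_0\in I)<\eps$. For $\mu=0$ the sum is read as $Z_0$.
\end{lemma}

\begin{proof}
It suffices that the law of $\bar s_0$ have infinite support. Indeed, there are then arbitrarily many disjoint bounded open intervals with positive mass and with endpoints that are not atoms. If the support of $Z_0$ is infinite, take $\mu=0$.

Otherwise, $\bar s_0$ determines the past $(Z_{-j})_{j\ge0}$ when $\mu>0$ is small enough. Suppose that this past equals a fixed sequence with positive probability. By ergodicity, $(Z_{t-j})_{j\ge0}$ then almost surely equals that sequence for arbitrarily large $t$. Comparing two such times shows that the sequence is periodic, and hence so is the path of $\bZ$. This is excluded, so $\bar s_0$ has no atoms.
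\end{proof}

\begin{lemma}\label{lem:ring}
Let $b\ge1$ and let $q$ be as in \eqref{eq:quant}. Let $n_j^\pm\in\N$ vanish for $j>K$ and satisfy $\sum_jn_j^\pm\le2^b$. There is a circuit with $11b$ gates with the following property. For every input that avoids $z_*+\Delta\Z$ and every $\tau$, the run started at $\tau$ is regular, and at all times $t\ge\tau+3b+K$ the digits $f_t^{\pm,l}$, $0\le l<2b$, defined by \eqref{eq:digits} are the values of $4b$ designated threshold gates.
\end{lemma}

\begin{proof}
A threshold gate may be applied to the current value of a linear gate plus a constant, since that value is an affine function of the previous state and input.

\textit{Step 1: The quantizer.} We use $2b$ linear gates $e^{(k)},\pi^{(k)}$ and $b$ threshold gates $\chi^{(k)}$, $1\le k\le b$. Set $e^{(1)}_t=(z_{t-1}-z_*)/\Delta$, $\pi^{(1)}_t=0$, and
\[
\chi^{(k)}_t=\theta\big(e_t^{(k)}-2^{b-k}\big),\qquad
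e^{(k+1)}_t=e^{(k)}_{t-1}-2^{b-k}\chi^{(k)}_{t-1},\qquad
\pi^{(k+1)}_t=\pi^{(k)}_{t-1}+2^{b-k}\chi^{(k)}_{t-1}.
\]
Stage $k$ extracts the $k$th binary digit of $q(z_{t-k})$ if $t-k\ge\tau$, and holds zeros otherwise. In the first case $e_t^{(k)}$ is not an integer, so no threshold argument vanishes in either case. Hence $\hat q_t:=\pi_t^{(b)}+\chi_t^{(b)}$ equals $q(z_{t-b})$ for $t\ge\tau+b$ and zero for $\tau\le t<\tau+b$. We set $\hat q_t:=0$ for $t<\tau$.

\textit{Step 2: The ring.} Fix a sign, write $n_j$ for $n_j^\pm$, and set $n_j:=0$ for $j<0$. Put $\ell:=2b$, $M:=2^\ell$, and
\[
w_i:=2^i\sum_{k\ge0}n_{k\ell-i}M^{-k-1},\qquad0\le i<\ell.
\]
We use $\ell$ linear gates $u^{(i)}$ and $\ell$ threshold gates $\beta^{(i)}$, with the superscript $-1$ read as $\ell-1$:
\begin{equation}\label{eq:ring}
u^{(i)}_t=2u^{(i-1)}_{t-1}-\beta^{(i-1)}_{t-1}+w_i\hat q_{t-1},\qquad
\beta^{(i)}_t=\theta\big(u^{(i)}_t-\tfrac12+M^{-K-3}\big).
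\end{equation}
Each of the $\ell$ numbers on this ring loses one binary digit per step, and thus one digit in base $M$ per revolution. To identify these digits, define
\[
S(t',t):=\sum_{j\,:\,t'-j<t}n_j\hat q_{t'-j},\qquad
U^{(i)}_t:=\sum_{k\ge0}S(t-1-i+k\ell,\,t)\,M^{-k-1}.
\]
The integer $S(t',t)$ is the part of the convolution at time $t'$ that is known before time $t$. It lies in $[0,M-1]$, so the second sum is an expansion in base $M$. Its terms vanish when $k\ell-i>K$, and hence $U_t^{(i)}$ is a multiple of $M^{-K-2}$ in $[0,1)$. Notice also that
\begin{equation}\label{eq:increment}
S(t',t)-S(t',t-1)=n_{t'-t+1}\,\hat q_{t-1}.
\end{equation}

We claim that
\begin{equation}\label{eq:invariant}
u^{(i)}_t=\{2^iU^{(i)}_t\}\qquad\text{for all }t\ge\tau.
\end{equation}
Both sides vanish at $t=\tau$. Whenever \eqref{eq:invariant} holds, $u_t^{(i)}$ is a multiple of $M^{-K-2}$ in $[0,1)$. The argument of $\beta_t^{(i)}$ is then nonzero, $\beta_t^{(i)}$ is the first binary digit of $u_t^{(i)}$, and $2u_t^{(i)}-\beta_t^{(i)}=\{2u_t^{(i)}\}$. Assume \eqref{eq:invariant} at time $t-1$.

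For $1\le i<\ell$, \eqref{eq:increment} gives $U^{(i)}_t=U^{(i-1)}_{t-1}+2^{-i}w_i\hat q_{t-1}$. The numbers $U^{(i)}_t$ and $U^{(i-1)}_{t-1}$ have the same leading digit in base $M$, because $n_{-i}=0$. After multiplication by $2^i$ they therefore have the same integer part, and
\[
\{2^iU^{(i)}_t\}=\{2^iU^{(i-1)}_{t-1}\}+w_i\hat q_{t-1}=\{2u^{(i-1)}_{t-1}\}+w_i\hat q_{t-1}=u_t^{(i)}.
\]
For $i=0$ we have
\[
\{2u^{(\ell-1)}_{t-1}\}=\{MU^{(\ell-1)}_{t-1}\}=\sum_{k\ge0}S(t-1+k\ell,\,t-1)M^{-k-1},
\]
and by \eqref{eq:increment} adding $w_0\hat q_{t-1}$ yields $U_t^{(0)}$. This proves \eqref{eq:invariant} and the regularity of the run.

By \eqref{eq:invariant}, $\beta^{(i)}_t$ is the binary digit of weight $2^{\ell-1-i}$ of $S(t-1-i,t)=\sum_jn_j\hat q_{t-1-i-j}$. For $t\ge\tau+3b+K$ and $i=\ell-1-l$, this sum is the integer in \eqref{eq:digits}. The quantizer and the two rings, one for each sign, have $3b+2\cdot4b=11b$ gates in total.
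\end{proof}

\end{document}
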